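# Optimal One-Sided Distribution-Free Junta Testing over Every Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of adaptive distribution-free \(k\)-junta testing with one-sided error. For functions of \(n\ge 3k\) variables over an alphabet of size \(q\), and for \(q^{-n}\le\epsilon\le 1/8\), it is
\[
\Theta\!\left(k\log\min\{n,kq\}+\frac{\log_q(q+\epsilon q^k)}{\epsilon}\right).
\]
The tester allows an arbitrary range. It extends the \(\tilde O(k)/\epsilon\) bound stated in [Zha19] from the Boolean cube to every finite alphabet, and sharpens it on the cube. The dependence on the alphabet is unavoidable even with two-sided error, where we prove an \(\Omega(k\log\min\{q,n/k\})\) lower bound. Under product distributions there is no such dependence. The algorithm needs no literal test and works with a single random partition of the variables.

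## 1 Introduction

A function is a \(k\)-junta if its value is determined by at most \(k\) of its variables. Testing this property models a basic question about a black-box predictor: do a few features explain its output? In that application the features are often not binary, and they are rarely independent.

Fischer et al. [FKR+04] showed that juntas can be tested with \(\mathrm{poly}(k)/\epsilon\) queries. Blais [Bla09] reduced this to \(O(k\log k+k/\epsilon)\), for product distributions over any finite product domain. Sağlam [Sağ18] proved an \(\Omega(k\log k)\) lower bound for constant \(\epsilon\) and large \(n\). For very small \(\epsilon\), Bshouty and Haddad [BH26] gave a two-sided tester with \(O(k2^k+1/\epsilon)\) queries under the uniform distribution on the cube.

In the distribution-free model, distance is measured under an unknown distribution that the tester can sample. On the cube, Liu et al. [LCS+19] obtained a one-sided tester with \(\tilde O(k^2)/\epsilon\) queries, and Bshouty [Bsh19] a two-sided tester with \(O((k/\epsilon)\log(k/\epsilon))\) queries. The closest work to ours is Zhang's [Zha19], which stated a one-sided bound of \(O(k\log^2k/\epsilon)\). Its revision [Zha] keeps that bound for functions symmetric in their relevant variables, and proves \(O(k^2\log k+k/\epsilon)\) in general. Our proofs use neither version.

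These works leave the exact dependence on \(\epsilon\) open, and they do not treat larger alphabets in the distribution-free model. Zhang [Zha19] also raised the question whether adaptive junta testing is much harder in this model than under the uniform distribution. We show that the answer depends on the alphabet.

### 1.1 Our Main Results

Throughout, put
\[
\kappa=\log_q(q+\epsilon q^k),\qquad\text{so that}\qquad 1\le\kappa\le k+1 .
\]
All implied constants are absolute. Samples count as queries.

**Theorem 1.** For all \(n>k\ge1\), \(q\ge2\), \(\epsilon\in(0,1]\) and every set \(\mathcal Y\), there is a one-sided distribution-free \(k\)-junta tester for functions \(f:\mathbb Z_q^n\to\mathcal Y\) that makes \(O(k\log\min\{n,kq\}+\kappa/\epsilon)\) queries.

**Theorem 2.** If \(n\ge3k\) and \(q^{-n}\le\epsilon\le1/8\), then every one-sided distribution-free \(k\)-junta tester makes \(\Omega(k\log\min\{n,kq\}+\kappa/\epsilon)\) queries, even for \(\mathcal Y=\{0,1\}\).

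For \(\epsilon<q^{-n}\) the complexity is therefore \(\Theta(q^n)\), the cost of reading the whole function.

**Theorem 3.** Let \(\epsilon\le1/4\), and suppose that \(r=\min\{q,\lfloor n/k\rfloor\}\) exceeds a sufficiently large constant. Then every distribution-free \(k\)-junta tester makes more than \((k/8)\log r\) queries, even with two-sided error and \(\mathcal Y=\{0,1\}\).

We note three consequences.

- **The Boolean cube.** The one-sided complexity is \(\Theta(k\log k+\log(2+\epsilon2^k)/\epsilon)\). This is \(O(k\log k+k/\epsilon)\), and it is also \(O(2^k+1/\epsilon)\). The latter improves [BH26] while allowing any distribution and having one-sided error.
- **Large alphabets.** For a small constant \(\epsilon\) and large \(n\), Theorems 1 and 3 together with [Sağ18] give \(\Theta(k\log(kq))\) for both types of error. The ratio to the cost under product distributions is unbounded, already for \(k=1\).
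- **Real features.** On \(\mathbb R^n\), Theorem 3 gives \(\Omega(k\log(n/k))\). So no distribution-free junta tester over the reals has query complexity independent of \(n\).

Table 1: Adaptive junta testing.

| Distribution | Alphabet size | Reference | Queries | Error |
|---|---|---|---|---|
| Product | any finite | [Bla09] | \(O(k\log k+k/\epsilon)\) | one-sided |
| Uniform | 2 | [Sağ18] | \(\Omega(k\log k)\) | two-sided |
| Uniform | 2 | [BH26] | \(O(k2^k+1/\epsilon)\) | two-sided |
| Arbitrary | 2 | [LCS+19] | \(\tilde O(k^2)/\epsilon\) | one-sided |
| Arbitrary | 2 | [Bsh19] | \(O((k/\epsilon)\log(k/\epsilon))\) | two-sided |
| Arbitrary | 2 | [Zha19], as first stated | \(O(k\log^2k/\epsilon)\) | one-sided |
| Arbitrary | 2 | [Zha] | \(O(k^2\log k+k/\epsilon)\) | one-sided |
| Arbitrary | \(q\) | Theorems 1, 2 | \(\Theta(k\log\min\{n,kq\}+\kappa/\epsilon)\) | one-sided |
| Arbitrary | \(q\) | Theorem 3 | \(\Omega(k\log\min\{q,n/k\})\) | two-sided |

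### 1.2 Technical Overview

As in [LCS+19, Bsh19], the basic step compares \(f(x)\) with \(f(x+z)\). Here \(z\) should be uniform subject to vanishing on the relevant variables found so far. Naming a variable costs \(\log n\) queries, so the difficulty is to produce such a \(z\) without naming any.

We partition the variables once into \(\mathrm{poly}(kq/\epsilon)\) random blocks. Each comparison groups these blocks at random into much larger classes. After a disagreement, binary search as in [Bla09] finds a class containing a relevant variable, and every block of that class receives one unit of *load*. A block whose load reaches a constant \(t\) is *frozen*: from then on, \(z\) vanishes on it. A \(k\)-junta can cause at most \(tk\) disagreements, so the error is one-sided.

For soundness we must handle the dependence of the frozen blocks on the partition. We prove that they are, with high probability, exactly the blocks of a set of variables that is almost independent of the partition. The proof uses the Efron–Stein decomposition. We apply it to the outcome of the binary search as a function of the tester's own randomness, which has a product distribution whatever the input distribution is. Comparing the influential variables of a function before and after a random identification of variables is an idea that also appears in [BKM21].

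To replace \(k/\epsilon\) by \(\kappa/\epsilon\), we mix in uniform points and reuse a point for as long as it keeps producing disagreements. A value that is rare in its fiber remains rare until many more variables are fixed. Thus a point that is expensive to find yields many disagreements. For \(q=2\), the quantity \(\log(\epsilon2^k)\) also occurs in the quantum uniform-distribution tester of [BGY26].

In the lower bound for large alphabets, we relabel a random junta near the points of the distribution. To notice the change, a tester must keep all \(k\) hidden symbols of a sample while altering nearly all of its other symbols. This takes \(\Omega(k\log r)\) bits of information.

## 2 Preliminaries

Let \([n]=\{1,\dots,n\}\) and \(\mathbb Z_q=\{0,\dots,q-1\}\), with addition modulo \(q\). Logarithms are binary unless a base is shown, and \(\mathcal U\) is the uniform distribution on \(\mathbb Z_q^n\). A variable is *relevant* if changing it alone can change \(f\). A function \(f\) is *\(\epsilon\)-far* under \(\mathcal D\) if \(\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\epsilon\) for every \(k\)-junta \(g\).

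**Definition 1** (Distribution-free tester). A tester can evaluate \(f\) at points of its choice and draw independent samples from an unknown \(\mathcal D\). For every \(\mathcal D\), it must accept \(k\)-juntas and reject \(\epsilon\)-far functions, each with probability at least \(2/3\). It is *one-sided* if it accepts \(k\)-juntas with probability 1. Its query complexity is the worst-case number of evaluations plus samples.

Let \(\mu\) be a distribution on a finite set \(\Lambda\). Every \(F:\Lambda^J\to\mathbb R\) has an orthogonal *Efron–Stein decomposition* \(F=\sum_{S\subseteq J}F_S\) in \(L^2(\mu^J)\). The component \(F_S\) depends only on the variables in \(S\), has mean zero in each of them, and has *degree* \(|S|\). We write \(\|\cdot\|\) for the \(L^2\) norm.

If \(a,a'\) both have law \(\mu\), their *maximal correlation* is the maximum of \(|\mathbb E\,\alpha(a)\beta(a')|\) over functions \(\alpha,\beta\) of mean 0 and variance 1. The next lemma is standard, and the appendix recalls its proof.

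**Lemma 1** ([Wit75, Mos10]). Let \((u_i,u_i')_{i\in J}\) be independent copies of a pair with marginals \(\mu\) and maximal correlation \(\rho\). If \(F\) has no components of degree less than \(d\), then \(|\mathbb E F(u)F(u')|\le\rho^d\|F\|^2\).

## 3 A tester for distribution-free juntas

### 3.1 Problem Statement

We are given \(f:\mathbb Z_q^n\to\mathcal Y\) and samples from \(\mathcal D\). Values of \(f\) will only be compared for equality.

This setting covers every product \(\mathcal X_1\times\dots\times\mathcal X_n\) with \(|\mathcal X_i|\le q\). Identify \(\mathcal X_i\) with a subset of \(\mathbb Z_q\), and extend \(f\) by treating all unused symbols as one fixed used symbol. Juntas extend to juntas and restrict to juntas, so completeness and distance are preserved.

### 3.2 Overview of previous approaches

The testers of [LCS+19, Bsh19, Zha19] find blocks on which a restriction of \(f\) is close to a literal. They then halve each block at random, locate the half containing the literal, and flip the other half. A fresh vector \(z\) thus costs up to \(k\) location steps. Reusing their results is cheaper, but the reused randomness has already influenced the choice of blocks, an issue discussed in [Zha].

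Our tester spends no queries on generating \(z\). The dependence on reused randomness is controlled by Lemmas 4 and 5.

### 3.3 The Algorithm

The algorithm calls a subroutine **Probe**\((x)\), which chooses a vector \(z\) and *succeeds* if \(f(x)\ne f(x+z)\). Section 4 gives two implementations, one with \(t=1\) and one with \(t=300\). Put
\[
R=\lceil252\,t\kappa/\epsilon\rceil,\qquad T=R+3(tk+1).
\]

**Algorithm 1** Junta testing over \(\mathbb Z_q\)

1. Set \(\sigma\leftarrow0\).
2. Perform the following *trial* \(R\) times.
   1. Draw \(x\sim\frac12\mathcal D+\frac12\mathcal U\), and set \(\mathit{credit}\leftarrow1\).
   2. While \(\mathit{credit}>0\), call Probe\((x)\).
      - On failure, subtract 1 from \(\mathit{credit}\).
      - On success, add 2 to \(\mathit{credit}\) and 1 to \(\sigma\). If \(\sigma=tk+1\), **reject**.
3. **Accept.**

A trial with \(s\) successes has at most \(2s+1\) failures. Hence there are at most \(T\) probes in all.

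**Definition 2** (Ideal run). A run of Algorithm 1 is *ideal* if it maintains a set \(I\subseteq[n]\), determined by the probes made so far, with two properties.

- The set \(I\) only grows, changes only after a success, and satisfies \(|I|\le\sigma/t\).
- Given the past and the current point \(x\), the vector \(z\) is uniform subject to \(z_I=0\).

**Lemma 2.** If \(f\) is \(\epsilon\)-far under \(\mathcal D\), an ideal run rejects with probability at least \(5/6\).

*Proof.* Define \(w_j=\min\{2q^{j/t},1/\epsilon\}\) for \(1\le j\le tk\), and \(w_{tk+1}=1/\epsilon\). Let \(V(\sigma)=\sum_{j\le\sigma}w_j\). We show that each trial increases \(V\) by at least \(1/6\) in conditional expectation.

Consider a trial that starts with count \(\sigma\le tk\) and set \(I\). Let \(g(x)\) be a most frequent value of \(f\) on the fiber \(\{y:y_I=x_I\}\), with one choice made for each fiber. Put \(\alpha=\Pr_{\mathcal U}[f\ne g]\). Since \(g\) is a \(k\)-junta, the trial's point satisfies \(f(x)\ne g(x)\) with probability at least \((\alpha+\epsilon)/2\). Fix such an \(x\).

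Let \(\sigma^*\) be the least integer greater than \(\sigma\) such that \(\sigma^*=tk+1\) or \(2\alpha q^{\sigma^*/t}>1\). While the count \(s\) is less than \(\sigma^*\), every probe of this trial succeeds with probability at least \(1/2\):

- If \(s=\sigma\), the set is still \(I\). The value \(f(x)\) is not the chosen plurality value, so it occupies at most half of the fiber.
- If \(\sigma<s<\sigma^*\), let \(I'\supseteq I\) be the current set. Every \(y\) with \(y_{I'}=x_{I'}\) and \(f(y)=f(x)\) has \(f(y)\ne g(y)\). So the failure probability is at most \(\alpha q^{|I'|}\le\alpha q^{s/t}\le1/2\).

Since \(\frac12\big((2/3)^2+3/2\big)<1\), the quantity \((2/3)^{\mathit{credit}}\) is a supermartingale during this period. It starts at \(2/3\) and equals 1 if the credit runs out. Therefore the count reaches \(\sigma^*\) with probability at least \(1/3\). In that case \(V\) grows by at least \(w_{\sigma^*}\ge1/(\alpha+\epsilon)\). The expected increase is thus at least \(1/6\).

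Next we bound \(V(tk+1)\). The indices \(j\le tk\) with \(q^{j/t}\le1/\epsilon\) contribute at most \((2/\epsilon)/(1-2^{-1/t})\le4t/\epsilon\). There are at most \(t\kappa+2\) other indices. Hence \(V(tk+1)\le7t\kappa/\epsilon\).

An accepting run starts all \(R\) trials. It follows that \((R/6)\Pr[\text{accept}]\le7t\kappa/\epsilon\), so \(\Pr[\text{accept}]\le1/6\). ∎

## 4 Subroutines for probing

### 4.1 Subroutine for small dimension

When \(n\le kq\), we take \(t=1\) and store \(I\) explicitly, starting from \(I=\emptyset\). The subroutine **ExactProbe** draws a uniform \(z\) with \(z_I=0\). If \(f(x)\ne f(x+z)\), binary search between these two points finds a relevant variable \(i\) with \(z_i\ne0\), using at most \(\lceil\log n\rceil\) further queries. This variable is added to \(I\). The resulting run is ideal by construction.

### 4.2 Subroutine for large dimension

#### 4.2.1 BlockProbe Algorithm

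When \(n>kq\), we take \(t=300\). Let \(N\) be the least multiple of \(q\) with \(N\ge\max\{T,N_0\}\), where \(N_0\) is a sufficiently large absolute constant. Put
\[
L=N^{17},\qquad M=L^{16}=N^{272}.
\]
The *labels* are \(\Lambda=\{0\}\cup\Lambda^*\), where \(\Lambda^*=(\mathbb Z_q\setminus\{0\})\times[L/q]\). Let \(\mu(0)=1/q\) and \(\mu(a)=1/L\) for \(a\in\Lambda^*\). The *value* of the label \(0\) is \(0\), and the value of any other label is its first component. Under \(\mu\), the value is uniform in \(\mathbb Z_q\).

For \(x\in\mathbb Z_q^n\) and \(u\in\Lambda^n\), define \(\Phi_x(u)\in\Lambda^*\cup\{\bot\}\) as follows. Let \(z\) be the vector of values of \(u\). If \(f(x)=f(x+z)\), put \(\Phi_x(u)=\bot\). Otherwise, walk from \(x\) to \(x+z\) by changing the classes \(u^{-1}(a)\), \(a\in\Lambda^*\), one at a time in a fixed order. Deterministic binary search finds a step at which \(f\) changes, and \(\Phi_x(u)\) is the label of that step. This costs two queries, plus at most \(\lceil\log L\rceil\) on success. The class found contains a relevant variable.

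Call \(\psi:[M]\to\Lambda\) *balanced* if \(|\psi^{-1}(a)|=\mu(a)M\) for all \(a\). For \(K\subseteq[M]\) with \(|K|\le M/q\), let \(\Psi_K\) be the uniform distribution on balanced maps that vanish on \(K\).

At the start of the run, draw one uniformly random map \(h:[n]\to[M]\). We call the elements of \([M]\) *blocks*. Each block has load 0 initially.

**Algorithm 2** BlockProbe\((x)\)

1. Let \(K\) be the set of blocks with load at least \(t\). If \(|K|>M/q\), return failure.
2. Draw \(\psi\sim\Psi_K\) and compute \(a=\Phi_x(\psi\circ h)\).
3. If \(a=\bot\), return failure.
4. Add 1 to the load of every block in \(\psi^{-1}(a)\), and return success.

#### 4.2.2 Analysis of a single probe

Two independent labellings of the blocks are nearly uncorrelated. The following estimate is proved in the appendix.

**Lemma 3.** Let \(|K|\le N\), and let \(\psi,\psi'\sim\Psi_K\) be independent. For \(a,b\in\Lambda^*\), put \(n_{ab}=|\psi^{-1}(a)\cap\psi'^{-1}(b)|\). Let \(\rho=\rho(\psi,\psi')\) be the maximal correlation of \((\psi(c),\psi'(c))\) for uniform \(c\in[M]\). Then
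\[
\|n_{ab}-\mathbb En_{ab}\|_4\le L^8,\qquad\|\rho\|_4\le8L^{-5}.
\]

Fix a set \(I\subseteq[n]\) with \(|I|\le N\) and an arbitrary map \(\Phi:\Lambda^n\to\Lambda^*\cup\{\bot\}\). Let \(\mu_I\) be the law of a string \(u\) with \(u_I=0\) whose other coordinates are independent with law \(\mu\).

For \(a\in\Lambda^*\), regard \(F_a=\mathbf 1[\Phi=a]\) as a function of the coordinates outside \(I\). Write its Efron–Stein decomposition as
\[
F_a=\mathbb EF_a+\sum_{i\notin I}F_{a,i}+F_a^{\ge2}.
\]
Put \(\omega_i=(\sum_a\|F_{a,i}\|^2)^{1/2}\). Then \(\sum_i\omega_i^2\le\sum_a\|F_a\|^2\le1\). The set of *heavy* variables
\[
H=\{i\notin I:\omega_i>N^{-7}\}
\]
therefore has at most \(N^{14}\) elements. Define
\[
\operatorname{tag}(u)=\begin{cases}\bot&\text{if }\Phi(u)=\bot,\\ \min\{i\in H:u_i=\Phi(u)\}&\text{if this set is nonempty},\\ *&\text{otherwise.}\end{cases}
\]
The tag function depends only on \((I,\Phi)\), and it is used only in the analysis.

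Given \(h\) and \(\psi\), call a block \(c\) *stray* if \(\psi(c)=\Phi(\psi\circ h)\), except when the tag of \(\psi\circ h\) is a variable \(i\) and \(c=h(i)\). So the stray blocks are those that receive load without accounting for the tag.

For fixed \(h\), let \(\psi\sim\Psi_{h(I)}\). Let \(\delta(h)\) be the total variation distance between the law of \(\operatorname{tag}(\psi\circ h)\) and the law of \(\operatorname{tag}(u)\) for \(u\sim\mu_I\). Also put
\[
\theta(h)=\sum_{o\in H\cup\{*,\bot\}}\ \max_{c\in[M]}\ \Pr_\psi[\operatorname{tag}(\psi\circ h)=o\text{ and }c\text{ is stray}].
\]

**Lemma 4.** For uniform \(h\), we have \(\mathbb E\,\delta(h)\le N^{-2}\) and \(\Pr[\theta(h)>6N^{-3}]=O(N^{-2})\).

*Proof.* Condition on the restriction of \(h\) to \(I\). Put \(K=h(I)\), \(M'=M-|K|\), and \(\pi=M/(LM')\le2/L\). For \(c\notin K\) and \(a\in\Lambda^*\), we have \(\Pr[\psi(c)=a]=\pi\).

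For every fixed \(\psi\) in the support of \(\Psi_K\), the string \(\psi\circ h\) has law \(\mu_I\). For fixed \(\psi,\psi'\), the pairs \((\psi(h(i)),\psi'(h(i)))\), \(i\notin I\), are independent with maximal correlation \(\rho(\psi,\psi')\). Thus Lemma 1 applies to them.

*The law of the tag.* For a possible tag \(o\), let \(G=\mathbf 1[\operatorname{tag}=o]-\Pr_{\mu_I}[\operatorname{tag}=o]\). Lemmas 1 and 3 give
\[
\mathbb E_h\big(\mathbb E_\psi G(\psi\circ h)\big)^2=\mathbb E_{\psi,\psi'}\mathbb E_h\,G(\psi\circ h)G(\psi'\circ h)\le\mathbb E\rho\le8L^{-5}.
\]
Summing over tags, \(\mathbb E\delta(h)\le(N^{14}+2)\sqrt{8L^{-5}}\le N^{-2}\).

*Tags other than \(*\).* No block is stray when the tag is \(\bot\). If the tag is \(i\in H\) and \(c\) is stray, then the distinct blocks \(c\) and \(h(i)\) have the same nonzero label. This has probability at most \(2/L\). These tags contribute at most \(2|H|/L\le2N^{-3}\) to \(\theta(h)\).

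*The tag \(*\).* In this case every stray block lies outside \(K\cup h(H)\). It suffices to show that, except with probability \(O(N^{-2})\), all \(c\notin K\cup h(H)\) satisfy
\[
P_c(h):=\Pr_\psi[\Phi(\psi\circ h)=\psi(c)]\le4N^{-3}.\tag{1}
\]
For \(c\notin K\), let \(\xi_{c,a}(\psi)=\mathbf 1[\psi(c)=a]-\pi\), which has mean zero. Since \(P_c=\sum_a\mathbb E_\psi[(\pi+\xi_{c,a})F_a(\psi\circ h)]\), decomposing each \(F_a\) gives
\[
P_c(h)\le\pi+\sum_{i\notin I}\gamma_{c,i}(h(i))+\sum_aZ_{c,a}(h),\tag{2}
\]
where
\[
\gamma_{c,i}(c')=\sum_a\mathbb E_\psi\big[\xi_{c,a}F_{a,i}(\psi(c'))\big],\qquad Z_{c,a}(h)=\mathbb E_\psi\big[\xi_{c,a}F_a^{\ge2}(\psi\circ h)\big].
\]

*Degree one.* The law of \(\psi(c)\) is pointwise at most \(2\mu\), and \(\mathbb E\xi_{c,a}^2\le\pi\). By Cauchy–Schwarz,
\[
|\gamma_{c,i}(c)|\le\sqrt{2\pi}\sum_a\|F_{a,i}\|\le\sqrt{2\pi L}\,\omega_i\le2\omega_i.
\]
The function \(\gamma_{c,i}\) vanishes on \(K\). Its sum over \([M]\) is zero, because \(\psi\) is balanced and \(F_{a,i}\) has mean zero. By symmetry, it equals \(-\gamma_{c,i}(c)/(M'-1)\) outside \(K\cup\{c\}\).

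In particular, for \(c\notin h(H)\), the heavy variables contribute at most \(2|H|/(M'-1)\le N^{-3}\) to (2).

The random variables \(\gamma_{c,i}(h(i))\), \(i\notin I\), are independent with mean zero. Their second moments are at most \(8\omega_i^2/M\), and their fourth moments are at most \(32\omega_i^4/M\). Their sum \(Y_c\) over \(i\notin I\cup H\) therefore satisfies
\[
\mathbb EY_c^4\le\frac{32N^{-14}}M+3\Big(\frac8M\Big)^2.
\]
By Markov's inequality and a union bound over \(c\notin K\),
\[
\Pr\Big[\max_c|Y_c|>N^{-3}\Big]\le N^{12}\big(32N^{-14}+192/M\big)=O(N^{-2}).\tag{3}
\]

*Higher degrees.* Since \(M/L=\pi M'\), we have
\[
\sum_{c\notin K}\xi_{c,a}(\psi)\xi_{c,a}(\psi')=n_{aa}-M'\pi^2=n_{aa}-\mathbb En_{aa}.
\]
Expanding the square and applying Lemma 1 with \(d=2\), followed by Cauchy–Schwarz and Lemma 3, we get
\[
\begin{aligned}
\sum_{c\notin K}\mathbb E_hZ_{c,a}^2
&=\mathbb E_{\psi,\psi'}\Big[(n_{aa}-\mathbb En_{aa})\,\mathbb E_hF_a^{\ge2}(\psi\circ h)F_a^{\ge2}(\psi'\circ h)\Big]\\
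&\le\|n_{aa}-\mathbb En_{aa}\|_2\,\|\rho\|_4^2\,\|F_a\|^2\le64L^{-2}\|F_a\|^2.
\end{aligned}
\]
There are fewer than \(L\) labels in \(\Lambda^*\), so \(\sum_{c\notin K}\mathbb E(\sum_aZ_{c,a})^2\le64/L\). Hence
\[
\Pr\Big[\max_c\Big|\sum_aZ_{c,a}\Big|>N^{-3}\Big]\le64N^6/L=O(N^{-2}).\tag{4}
\]
Finally, \(\pi\le N^{-3}\). Outside the events in (3) and (4), inequality (2) implies (1). ∎

## 5 Analysis of the Algorithm

### 5.1 Correctness Analysis of the Algorithm

**Lemma 5.** For every \(f\) and \(\mathcal D\), the rejection probability of Algorithm 1 with BlockProbe is within \(O(1/N)\) of the rejection probability of an ideal run.

*Proof.* Fix the points of all \(R\) trials. If the algorithm halts early, append dummy probes with \(\Phi\equiv\bot\), so that there are exactly \(T\le N\) probes.

A sequence of tags \(o_1,\dots,o_{j-1}\) determines which earlier probes succeeded. It therefore determines the current point and the map \(\Phi_j\) used in probe \(j\). Let \(I_j\) be the set of variables that occur at least \(t\) times among these tags. Apply the definitions of Section 4.2.2 to \((I_j,\Phi_j)\), obtaining \(\operatorname{tag}_j\), \(\delta_j\) and \(\theta_j\). We consider two experiments, each starting with a uniform \(h\).

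- **Experiment A.** At step \(j\), draw \(u^j\sim\mu_{I_j}\) and put \(o_j=\operatorname{tag}_j(u^j)\).
- **Experiment B.** At step \(j\), draw \(\psi_j\sim\Psi_{h(I_j)}\), put \(o_j=\operatorname{tag}_j(\psi_j\circ h)\), and update the loads as in BlockProbe.

When the trial points are random, Experiment A is an ideal run. Indeed, the vector of values of \(u^j\) is uniform subject to vanishing on \(I_j\), each member of \(I_j\) accounts for \(t\) successes, and no tag depends on the points of later trials.

In Experiment A, the tags are independent of \(h\). So Lemma 4 applies after conditioning on any tag history. Couple the two experiments one step at a time, using the same \(h\). The total variation distance between their laws of \((h,o_1,\dots,o_T)\) is at most
\[
\sum_{j\le T}\mathbb E_A\,\delta_j(h)\le TN^{-2}\le1/N.\tag{5}
\]

It remains to compare Experiment B with the algorithm. Call step \(j\) *regular* if \(\theta_j(h)\le6N^{-3}\). This is determined by \(h\) and the earlier tags. We bound four bad events in Experiment B.

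1. *Some step is not regular.* In Experiment A this has probability \(O(TN^{-2})\), by Lemma 4. By (5), it has probability \(O(1/N)\) in Experiment B.

2. *Two distinct variables that occur as tags lie in the same block.* In Experiment A this has probability at most \(T^2/M\). Again (5) gives \(O(1/N)\).

3. *Some block is stray in \(t\) regular steps.* Given \(h\) and the past, a fixed block is stray in a regular step with probability at most \(6N^{-3}\). A union bound over blocks and sets of \(t\) steps gives
\[
M(6TN^{-3})^t\le N^{272}(6N^{-2})^{300}=O(1/N).
\]

4. *For some \(j,j'\), the tag \(o_{j'}\) is a variable and \(h(o_{j'})\) is stray in the regular step \(j\).* Condition on \(h\) and on all the tags. Later tags depend on \(\psi_j\) only through \(o_j\). Hence \(\psi_j\) has law \(\Psi_{h(I_j)}\) conditioned on its own tag. For fixed \(j,j'\), the conditional probability of the event is thus at most
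\[
\mathbf 1[j\text{ is regular}]\cdot\max_c\Pr[c\text{ is stray in step }j\mid h,o_1,\dots,o_j].
\]
Averaging the maximum over \(o_j\) gives exactly \(\theta_j(h)\). Summing over \(j,j'\) yields at most \(6T^2N^{-3}\le6/N\).

Suppose none of these events occurs. If a variable \(i\) ever occurs as a tag, then at all times the load of \(h(i)\) equals the number of occurrences of \(i\) so far. Every other block receives only stray load, and so stays below \(t\). Therefore, before each step \(j\), the blocks with load at least \(t\) are exactly \(h(I_j)\). There are at most \(N\le M/q\) of them.

BlockProbe and Experiment B can use the same \(\psi_j\) for as long as this equality holds. Their sequences of successes thus agree except with probability \(O(1/N)\). Combine this with (5) and average over the trial points. ∎

By Lemmas 2 and 5, both implementations reject an \(\epsilon\)-far function with probability at least \(2/3\), provided \(N_0\) is large enough.

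**Lemma 6.** Both implementations always accept a \(k\)-junta.

*Proof.* Let \(J\) be the set of relevant variables, so \(|J|\le k\). Each success of ExactProbe finds a new member of \(J\). Each success of BlockProbe adds load to some block in \(h(J)\). No load exceeds \(t\), since a block of load \(t\) always receives the label 0. In either case there are at most \(tk\) successes. ∎

### 5.2 Query Complexity Analysis of the Algorithm

*Proof of Theorem 1.* Correctness was shown above. The samples and the comparisons cost at most \(R+2T=O(k+\kappa/\epsilon)\). There are at most \(tk+1\) binary searches.

If \(n\le kq\), the searches cost \(O(k\log n)\) in total. Otherwise \(N=O(q+k/\epsilon)\), and they cost \(O(k\log L)=O(k\log(kq/\epsilon))\). Since
\[
k\log\frac1\epsilon=k\log k+k\log\frac1{k\epsilon}\le k\log k+\frac1\epsilon,
\]
this is \(O(k\log(kq)+1/\epsilon)\). ∎

## 6 Lower Bounds

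In this section the range is \(\{0,1\}\). Lower bounds persist when we decrease \(\epsilon\), add dummy variables, or enlarge the alphabet as in Section 3.1. The last operation also works for infinite alphabets.

With probability one, a one-sided tester does not reject while its answers are consistent with some \(k\)-junta. Otherwise it would reject that junta with positive probability under \(\mathcal U\), where every finite sequence of samples can occur.

### 6.1 Dependence on the alphabet

Random labels planted around a random support also underlie the non-adaptive lower bound of [LCS+19]. Here the large alphabet lets us handle adaptive testers.

*Proof of Theorem 3.* We may assume \(q=r\) and \(n=kr\). Consider a tester with at most \(Q\le(k/8)\log r\) queries. Below, \(o(1)\) refers to \(r\to\infty\) and is uniform in \(k\).

Split the variables into \(k\) groups of size \(r\). Draw the following independently:

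- a set \(I\) with one uniform variable from each group;
- a uniform function \(g:\mathbb Z_r^k\to\{0,1\}\);
- uniform points \(x^1,\dots,x^P\) and uniform bits \(\beta_1,\dots,\beta_P\), where \(P=100r^k\).

A sample from \(\mathcal D\) is \(x^s\) for a uniform index \(s\in[P]\). Say that \(y\) is *attached* to \(s\) if \(y_I=x^s_I\) and \(y\) agrees with \(x^s\) in at least \(k\sqrt r\) positions. Let \(f_{\rm no}(y)=\beta_s\) for the least such \(s\). If there is none, let \(f_{\rm no}(y)=g(y_I)\).

For fixed \(y\) and \(I\), the number of agreements with \(x^s\) outside \(I\) is binomial with mean at most \(k\). By the Chernoff bound,
\[
\Pr_{x^s}[y\text{ is attached to }s]\le r^{-k}p,\qquad p=2^{-k(\sqrt r-1)}.\tag{6}
\]

*Distance.* Each \(x^s\) is attached to \(s\). By (6), the expected fraction of these points attached to another index is at most \(100p\). So with probability \(1-o(1)\), we have \(f_{\rm no}(x^s)=\beta_s\) for all but \(P/12\) indices.

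There are at most \((er)^k2^{r^k}\le4^{r^k}\) Boolean \(k\)-juntas. By Hoeffding's inequality, each disagrees with fewer than \(P/3\) of the labels \(\beta_s\) with probability at most \(e^{-P/18}\). A union bound shows that \(f_{\rm no}\) is \(1/4\)-far with probability \(1-o(1)\).

*A coupled junta.* Draw \(Q\) sample indices in advance, and give the tester the corresponding points. Define \(g'(v)=\beta_s\) if \(s\) is the first sampled index with \(x^s_I=v\). If there is no such index, put \(g'(v)=g(v)\). Let \(f_{\rm yes}(y)=g'(y_I)\).

Given \(I\), the points and the sampled indices, the function \(g'\) is uniform. Hence \((f_{\rm yes},\mathcal D)\) is independent of the sampled indices, and the tester accepts it with probability at least \(2/3\).

Run the tester on \(f_{\rm yes}\). With the same samples and coins, its run on \(f_{\rm no}\) is identical unless one of the following occurs.

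1. *Two distinct sampled indices have the same projection on \(I\).* This has probability at most \(Q^2r^{-k}=o(1)\).

2. *A query is attached to an unsampled index.* The run is independent of the unsampled points. By (6), this has probability at most \(100Qp=o(1)\).

3. *A query agrees with some sample on \(I\), but in fewer than \(k\sqrt r\) positions overall.* Fix the samples and coins, which are independent of \(I\). The tester becomes a binary decision tree with fewer than \(2^Q\) query nodes. Suppose a node and a sample agree in \(m_j\) positions of group \(j\), where \(\sum_jm_j<k\sqrt r\). By the AM–GM inequality, they agree on \(I\) with probability \(\prod_j(m_j/r)\le r^{-k/2}\). The union bound gives \(Q2^Qr^{-k/2}\le4^Qr^{-k/2}\le r^{-k/4}\).

So the tester accepts \(f_{\rm no}\) with probability at least \(2/3-o(1)\). Soundness bounds this probability by \(1/3+o(1)\), a contradiction. ∎

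### 6.2 Dependence on the junta size and the distance

The next two lemmas use addressing functions, a familiar device in junta lower bounds (see [CST+17]). For large \(n\), the first follows from [Sağ18]. We give a direct one-sided proof that needs only \(n\ge3k\).

**Lemma 7.** For sufficiently large \(k\), \(n\ge3k\) and \(\epsilon\le1/8\), a one-sided tester makes more than \((k/8)\log k\) queries.

*Proof.* We may take \(q=2\) and \(\mathcal D=\mathcal U\). Let \(d=\lceil\log(16k)\rceil\le k\), and choose a uniform map \(\phi:\{0,1\}^d\to[2k]\). For an address \(a\in\{0,1\}^d\) and data \(y\in\{0,1\}^{2k}\), put \(f(a,y)=y_{\phi(a)}\).

A fixed set of \(k\) data variables contains \(\phi(a)\) for more than \(3/4\) of the addresses with probability at most \(e^{-2^d/8}\le e^{-2k}\). There are at most \(4^k\) such sets. A junta omitting \(y_{\phi(a)}\) errs on half of the inputs with address \(a\). So \(f\) is \(1/8\)-far with probability \(1-o(1)\) as \(k\to\infty\).

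Fix the coins and samples of a tester with \(Q\le(k/8)\log k\) queries. The maps \(\phi\) leading to a given leaf of its decision tree form a product \(\prod_aC_a\), with \(C_a\subseteq[2k]\). There are at most \(2^Q\) leaves. Hence, with probability at least \(1-2^{-k}\), the leaf reached satisfies
\[
\prod_a\frac{|C_a|}{2k}\ge2^{-Q-k}.
\]
At such a leaf, at most \(2(Q+k)/\log k\le k/2\) of the sets \(C_a\) have density below \(k^{-1/2}\). Pick one element from each of them. There are fewer than \(32k\) other sets, and \(\lceil\sqrt k\ln(32k)\rceil\) random data variables meet all of those with positive probability.

Thus some consistent map \(\phi\) defines a function of at most \(d+k/2+\lceil\sqrt k\ln(32k)\rceil\le k\) variables, and the tester must accept. It therefore accepts with probability \(1-o(1)\), contradicting soundness. ∎

**Lemma 8.** For \(n\ge3k\) and \(q^{-n}\le\epsilon\le1/8\), a one-sided tester makes \(\Omega(\kappa/\epsilon)\) queries.

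*Proof.* Let \(\lambda=\log_q(\epsilon q^k)\le k\). Write \(\operatorname{par}(a)\) for the parity of the number of nonzero entries of \(a\).

*Case 1: \(\lambda\ge2\).* Put \(s=\lfloor\lambda/2\rfloor\) and \(d=k-s\). Then \(\kappa\le\lambda+1\le5s\), and \(q^d\ge q^s/\epsilon\ge2s/\epsilon\). Choose distinct *special* addresses \(a^1,\dots,a^{2s}\in\mathbb Z_q^d\) uniformly at random. On \(\mathbb Z_q^d\times\mathbb Z_q^{2s}\), define
\[
f(a,y)=\operatorname{par}(a)\oplus\mathbf 1[a=a^j\text{ and }y_j\ne0\text{ for some }j].
\]
The distribution has two parts.

- With probability \(1-4\epsilon\), take \(a\) uniform in \(\{0,1\}^d\) and \(y=0\).
- With probability \(4\epsilon\), take a uniform special address and \(y\) uniform in \(\{0,1\}^{2s}\).

A junta omitting an address variable has error at least \((1-4\epsilon)/2\ge\epsilon\). Every other \(k\)-junta omits at least \(s\) data variables, and so has error at least \(4\epsilon\cdot\frac12\cdot\frac12=\epsilon\). Hence \(f\) is \(\epsilon\)-far.

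Call a special address *exposed* once it occurs in an evaluation of \(f\) or in a sample of the second part. Reveal to the tester the part of each sample and the index of each exposed address. While at most \(s\) addresses are exposed, the answers are consistent with a \((d+s)\)-junta, and the tester cannot reject.

Suppose the tester makes \(Q\le s/(8\epsilon)\le q^d/2\) queries. Given its history, the unexposed special addresses are uniformly distributed among the addresses not yet evaluated or exposed. So an evaluation exposes a new one with probability at most \(2s/(q^d/2)\le2\epsilon\). A sample does so with probability at most \(4\epsilon\). The expected number exposed is at most \(4\epsilon Q\le s/2\). By Markov's inequality, the tester rejects with probability less than \(1/2\), a contradiction.

*Case 2: \(\lambda<2\).* Now \(\kappa\le3\), so it suffices to prove \(\Omega(1/\epsilon)\). Choose \(v\in\mathbb Z_q^n\) uniformly subject to \(v_n\ne0\). There are at least \(q^n/2\ge1/(2\epsilon)\) choices. Put
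\[
f(x)=\operatorname{par}(x_1,\dots,x_k)\oplus\mathbf 1[x=v].
\]
Give mass \(\epsilon\) each to \(v\) and \(v'=(v_1,\dots,v_k,0,\dots,0)\). Spread the remaining mass uniformly over \(\{0,1\}^k\times\{0\}^{n-k}\).

A junta omitting one of the first \(k\) variables has error at least \((1-2\epsilon)/2\ge\epsilon\). Every other \(k\)-junta errs at \(v\) or at \(v'\). So \(f\) is \(\epsilon\)-far.

Couple this run with a run on the junta \(\operatorname{par}(x_1,\dots,x_k)\) under the uniform part of the distribution alone. The latter run is independent of \(v\) and always accepts. Each of its samples or evaluations breaks the coupling with probability at most \(2\epsilon\). Hence the number \(Q\) of queries satisfies \(2\epsilon Q\ge2/3\). ∎

*Proof of Theorem 2.* With \(r=\min\{q,\lfloor n/k\rfloor\}\), we have
\[
k\log\min\{n,kq\}+\kappa/\epsilon\le k\log(2k)+k\log r+\kappa/\epsilon.
\]
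Lemma 7, Theorem 3 and Lemma 8 give lower bounds of the order of these three terms, respectively. If \(k\) is too small for Lemma 7, the first term is \(O(\kappa/\epsilon)\). If \(r\) is too small for Theorem 3, the second term is \(O(k\log(2k))\). ∎

## 7 Conclusions

For \(n\ge3k\) and \(\epsilon\le1/8\), the one-sided query complexity of distribution-free junta testing is now known up to a constant factor, over every finite alphabet. In large dimension, dropping the product assumption costs \(\Theta(\log q)\) queries per relevant variable, a cost that two-sided error does not remove. We made no attempt to optimize the constants, which are large. The lower bound \(\Omega(\kappa/\epsilon)\) uses one-sidedness, and we do not determine the optimal dependence on \(\epsilon\) for two-sided testers.

## Appendix

### A.1 Proof of Lemma 1

Let \(A\) be the operator \((A\beta)(b)=\mathbb E[\beta(a')\mid a=b]\) on \(L^2(\mu)\). It fixes constants and maps the mean-zero subspace to itself, with operator norm \(\rho\) there. The space of Efron–Stein components on \(S\) is the tensor product of the mean-zero subspaces for \(i\in S\) and the constants for \(i\notin S\). So \(A^{\otimes J}\) preserves this space and has norm at most \(\rho^{|S|}\) on it. By orthogonality and \(\rho\le1\),
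\[
|\mathbb EF(u)F(u')|=|\langle F,A^{\otimes J}F\rangle|\le\sum_{|S|\ge d}\rho^{|S|}\|F_S\|^2\le\rho^d\|F\|^2.\qquad∎
\]

### A.2 Proof of Lemma 3

Put \(M'=M-|K|\). Given \(\psi\), the set \(\psi'^{-1}(b)\) is a uniform subset of \([M]\setminus K\) of size \(M/L\). So \(n_{ab}\) is hypergeometric with mean \(M^2/(L^2M')\). By Hoeffding's inequality,
\[
\mathbb E(n_{ab}-\mathbb En_{ab})^4\le\int_0^\infty4s^3\cdot2e^{-2s^2/M}\,ds=M^2.
\]
This is the first claim, since \(\sqrt M=L^8\).

The mean differs from \(M/L^2\) by at most \(2N/L^2\le1\). Hence \(\Delta_{ab}=n_{ab}/M-L^{-2}\) satisfies \(\|\Delta_{ab}\|_4\le2L^{-8}\).

Let \(\alpha,\beta\) have mean 0 and variance 1 under \(\mu\). Every label has mass at least \(1/L\), so \(|\alpha|,|\beta|\le\sqrt L\). Subtracting constants does not change a covariance, so
\[
\mathbb E_c\,\alpha(\psi(c))\beta(\psi'(c))=\sum_{a,b\in\Lambda^*}(\alpha(a)-\alpha(0))(\beta(b)-\beta(0))\Delta_{ab}.
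\]
Therefore \(\rho\le4L\sum_{a,b}|\Delta_{ab}|\), and \(\|\rho\|_4\le4L\cdot L^2\cdot2L^{-8}=8L^{-5}\). ∎

### A.3 Inequalities

**Hoeffding's inequality** [Hoe63]. Let \(X\) be a sum of \(m\) values in \([0,1]\) that are independent, or are drawn uniformly without replacement from a fixed population. For \(s>0\), each of \(\Pr[X-\mathbb EX\ge s]\) and \(\Pr[X-\mathbb EX\le-s]\) is at most \(e^{-2s^2/m}\).

**Chernoff bound** [MU05, Theorem 4.4]. If \(X\) is binomial and \(s\ge6\,\mathbb EX\), then \(\Pr[X\ge s]\le2^{-s}\).
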